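# Minimax Regret of Randomized Learning Dynamics in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with $m\ge n$ actions play an unknown zero-sum game for $T$ rounds. Tsuchiya (2026) proved that the best deterministic learning dynamics have regret $\Theta(\sqrt{\log m\log n})$ over a wide range of parameters, and left randomized dynamics open. We determine, up to powers of $\log n$, the smallest regret that a randomized dynamic can guarantee with probability $1-1/m$. For all $m\ge n\ge3$ and $T$, it is $\sqrt\kappa$ with $\kappa=\min\{T,n,\sqrt{\log m}\}$. The optimal exponent of $\log m$ is therefore $1/4$ instead of $1/2$. For the expected regret, we prove the lower bound $\Omega((\log m)^{1/6}(\log n)^{1/3})$ when $\log^4n\le\log m\le n^\alpha$ and $\alpha<3/4$. The hard matrices have independent rows drawn from a mixture with many levels, in which the random weights of each level conceal the next one. As a consequence, randomized algorithms need $\Omega(\varepsilon^{-2}\log n)$ matrix-vector products to solve games with sufficiently many rows, which is tight.

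## 1 Introduction

We consider repeated play of a two-player zero-sum game with an unknown $m\times n$ payoff matrix. In every round both players choose mixed strategies, and each learns the payoff of all its actions against the other's choice. Small regret for both players makes the average strategies an approximate Nash equilibrium (Freund and Schapire, 1999).

When both players run optimistic Hedge, their regrets are $O(\log(mn))$ at every horizon (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Tuning the learning rates gives $O(\sqrt{\log m\log n})$ (Tsuchiya, 2025).

Tsuchiya (2026) showed that no deterministic dynamic improves on this bound when $m\ge n$, $T\ge\log_2m$, and $\log m\le n^\alpha$ with $\alpha<1$. The revised version of that paper determines the deterministic minimax regret for all $m\ge n$ and $T$:
$$\Theta\Big(\min\Big\{\kappa_0,\sqrt{\kappa_0\log(en/\kappa_0)}\Big\}\Big),\qquad \kappa_0=\min\{T,n,\log_2m\}.\tag{1}$$
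The lower bound builds the matrix by simulating the players, so it does not apply when they randomize. That paper leaves the following question open.

> *How small can the regret be when the players may randomize?*

**Contributions of this paper.** We answer this question, up to powers of $\log n$, for guarantees that hold with probability $1-1/m$. Randomization replaces $\log m$ in (1) by $\sqrt{\log m}$ (Corollary 1). This follows from a lower bound for all randomized dynamics (Theorem 1) and a dynamic that attains it (Theorem 3).

We also give a distribution on matrices under which every dynamic has regret $\Omega((\log m)^{1/6}(\log n)^{1/3})$ with probability $1-o(1)$ (Theorem 2 and Corollary 2). The optimal exponent of $\log m$ in the expected regret thus lies between $1/6$ and $1/4$. We do not determine it. For short horizons, Theorem 2 gives the minimax expected regret up to a constant factor.

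The main obstacle to the lower bounds is that feedback is exact: a row of tiny weight still leaves a trace in $A^\top x_t$. We draw the rows from a mixture with $k+1$ levels of rapidly decreasing weight. When the projection of level $t$ on the queried subspace covers that of level $t+1$, a small change of the weights of level $t$ cancels every moment of level $t+1$ that the players can detect. The weights are random, so this change goes unnoticed, and the players uncover only one level per round.

**Related work.** For computing an $\varepsilon$-equilibrium from matrix-vector products, Hadiji et al. (2023) and Kornowski and Shamir (2026) prove deterministic lower bounds, and Karmarkar et al. (2026) give an $\widetilde O(\varepsilon^{-2/3})$ algorithm. Wu and Fang (2026) prove a randomized lower bound of $\widetilde\Omega(\varepsilon^{-2/3})$, which does not grow with $m$ at fixed $\varepsilon$.

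Revealing one hidden direction per round is a classical technique (Nemirovski, 1994), and our covering of later levels resembles the wall function of Bubeck et al. (2019). Moment matching comes from nonparametric statistics (Lepski et al., 1999). The vectors in Section 5 adapt those of Tsuchiya (2026).

Our upper bound pairs an optimistic player with a regularized leader, as in Wang and Abernethy (2018). Its inner solver is a version of the iterative Hessian sketch (Pilanci and Wainwright, 2016) that repairs its model after failed steps, in the spirit of Karmarkar et al. (2026). Controlling adaptivity by added noise follows Dwork et al. (2015), and our threshold rule resembles that of Agarwal et al. (2017). Making queries through small mixtures is due to the revised version of Tsuchiya (2026); see also Cai et al. (2025).

## 2 Problem Setting and Preliminaries

We write $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-one vector, $e_j$ for a basis vector, $\|\cdot\|$ for the Euclidean norm, and $\Pi_U$ for the orthogonal projection on $U$. The letter $C$ denotes sufficiently large absolute constants, and $\Phi$ is the standard normal distribution function.

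**Setup.** The payoff matrix is $A\in[-1,1]^{m\times n}$. In round $t$ the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$, and the feedback is $(Ay_t,A^\top x_t)$. The regrets after $H\le T$ rounds are
$$\mathrm{Reg}^x_H=\max_{x\in\Delta_m}\sum_{t\le H}\langle x-x_t,Ay_t\rangle,\qquad \mathrm{Reg}^y_H=\max_{y\in\Delta_n}\sum_{t\le H}\langle y_t-y,A^\top x_t\rangle,$$
and $\mathrm{Reg}_H$ denotes their maximum.

**Regret and Nash equilibria.** Let $\mathrm{gap}(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j)$. The sum of the two regrets is $H$ times the gap of the average strategies, and so is nonnegative. Also $\mathrm{Reg}_H\le\sum_{t\le H}\mathrm{gap}(x_t,y_t)$.

Call a run *$(k,c)$-slow* if some Nash equilibrium $(x^\dagger,y^\dagger)$ satisfies $\langle x^\dagger-x_t,Ay^\dagger\rangle\ge c$ for all $t\le k$. In every round,
$$\langle x^\dagger,Ay_t\rangle-\langle x_t,Ay^\dagger\rangle\ge\langle x^\dagger-x_t,Ay^\dagger\rangle\ge0.$$
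Hence a slow run has $\mathrm{gap}(x_t,y_t)\ge c$ for $t\le k$, and
$$2\,\mathrm{Reg}_H\ge\mathrm{Reg}^x_H+\mathrm{Reg}^y_H\ge c\min\{H,k\}\qquad\text{for all }H\le T.\tag{2}$$

**Learning dynamics.** A *dynamic* chooses $(x_t,y_t)$ as a measurable function of the history of both players and of a random seed independent of $A$. This is the model of Tsuchiya (2026) with a seed added. Define
$$\mathcal R_\delta(m,n,T)=\inf\{\rho:\text{ some dynamic has }\Pr(\mathrm{Reg}_T>\rho)\le\delta\text{ for every }A\}.$$

Our hard distributions do not depend on the dynamic. By conditioning on the seed, it suffices to analyze deterministic dynamics against them. Averaging then gives a fixed hard matrix for each randomized dynamic.

It also suffices to treat the smallest admissible dimensions. A dynamic for a matrix with duplicated rows or columns induces one for the original matrix by merging copies, and one run is slow if the other is.

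**Gaussian tools.** For bounded $\mathcal S\subset\mathbb R^n$, let $w(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}\langle\xi,s\rangle$ with $\xi\sim N(0,I)$. We use the following facts. The first three are in Vershynin (2018).

* *Concentration.* An $L$-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. The $u$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-u^2/2}$.
* *Sudakov.* $\mathcal S$ has an $\epsilon$-net of size at most $\exp(Cw(\mathcal S)^2/\epsilon^2)$.
* *Chevet.* A standard Gaussian $G\in\mathbb R^{n\times r}$ satisfies $\mathbb E\sup_{\mathcal S}\|G^\top s\|\le\sqrt r\sup_{\mathcal S}\|s\|+w(\mathcal S)$.
* *Szarek (1991).* For $d\le r/2$, the $d$-th smallest singular value of an $r\times r$ standard Gaussian matrix is at most $\alpha d/\sqrt r$ with probability at most $(C\alpha)^{d^2}$.

## 3 Main Results

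The first lower bound applies to dynamics that must succeed with probability $1-1/m$.

**Theorem 1.** *Let $k\le T$ be sufficiently large, $n\ge8k$, and $\log m\ge Ck^2\log k$. There is a distribution on $[-1,1]^{m\times n}$ under which every dynamic is $(k,\frac1{20\sqrt k})$-slow with probability greater than $1/m$. In particular, $\mathcal R_{1/m}(m,n,T)\ge\sqrt k/40$.*

The proof is in Sections 4 and 5. With more rows, almost every run is slow.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large in terms of $\gamma$. Let $1\le k\le T$, $k^4\le n^{1-\gamma}$, and $\log m\ge Ck^3\log n$, and put*
$$c=\frac1{24}\min\Big\{1,\sqrt{\frac{\gamma\log n}k}\Big\}.$$
*There is a distribution on $[-1,1]^{m\times n}$ under which every dynamic is $(k,c)$-slow with probability at least $1-n^{-1/2}$.*

The proof is in Sections 4 and 6. The next result, proved in Section 7, complements both lower bounds.

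**Theorem 3.** *For all $m,n\ge2$, $T\ge1$, and $\delta\in(0,1)$, there is a dynamic with the following guarantees for every $A$. Every run has $\mathrm{Reg}_H=O(\sqrt{\min\{H,n\}\log n})$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_H=O\big((\log(m/\delta))^{1/4}\log^3n\big)\qquad\text{for all }H\le T.$$

The two corollaries below are derived in Section 7.4.

**Corollary 1.** *Let $m\ge n\ge3$, $T\ge1$, and $\kappa=\min\{T,n,\sqrt{\log m}\}$. Then*
$$\frac{\sqrt\kappa}{C\log^{1/4}n}\le\mathcal R_{1/m}(m,n,T)\le C\sqrt\kappa\,\log^3n.$$

For example, let $\log m=n^\alpha$ with $0<\alpha\le1$ and $T\ge n$. The deterministic minimax regret is $n^{\alpha/2+o(1)}$, while $\mathcal R_{1/m}=n^{\alpha/4+o(1)}$.

**Corollary 2.** *Fix $\alpha\in(0,3/4)$, let $n$ be sufficiently large, and let $\log^4n\le\log m\le n^\alpha$. Put $k=\lfloor(\log m/(C\log n))^{1/3}\rfloor$. If $T\ge k$, then*
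$$\Omega\big((\log m)^{1/6}(\log n)^{1/3}\big)\le\inf_{\text{dynamics}}\ \sup_A\ \mathbb E\,\mathrm{Reg}_T\le O\big((\log m)^{1/4}\log^3n\big).$$
*If $T\le k$, this minimax value is $\Theta(\min\{T,\sqrt{T\log n}\})$. The constants depend only on $\alpha$.*

## 4 Construction of the Payoff Matrix

This section describes the random matrix behind both lower bounds and reduces them to a covering property (Lemma 1). Throughout, $n$ is sufficiently large and $1\le k\le n/8$.

**Ingredients.** Let $\mathcal Q=[-\frac12,\frac12]^n$. The inputs are a number $\Gamma\ge1$, positive integers $B_1,\dots,B_k$, and random *base points* $a_{t,b}\in\mathcal Q$ for $t\le k$ and $b\le B_t$. They are chosen in Sections 5 and 6. Let $y^*\in\Delta_n$ be the lexicographically first minimizer of $\max_{t\le k,\,b}\langle a_{t,b},y\rangle$. Put $B_{k+1}=1$, $a_{k+1,1}=0$, and
$$\tau=n^{-9},\qquad D=n^{22},\qquad \mu=n^{-150k}/\Gamma,\qquad \rho_t=(k+2-t)/n^2.$$
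We assume
$$\mu^{-(k+2)}\sum_{t\le k+1}B_t\le m\le e^{n^3}.\tag{3}$$

Let $\mathcal N$ be the set of vectors in $(4D^2n)^{-1}\mathbb Z^n$ with $\ell_1$-norm at most $1$ and at most $k+1$ nonzero entries. Then $n\le|\mathcal N|\le n^{94k}$. Define
$$\mathcal N_t=\rho_t\mathcal N\quad(t\le k),\qquad\mathcal N_{k+1}=\{n^{-4}(e_j-y^*(j)\mathbf 1):j\le n\}.$$
Every $u\in\mathcal N_t$ has $\|u\|_1\le\rho_t$.

**Construction.** The *atoms of level $t$* are the points $a_{t,b}+u$, labelled by $b\le B_t$ and $u\in\mathcal N_t$. Such an atom has weight
$$(1+\zeta)\,\frac{\mu^t}{b\,|\mathcal N_t|}.$$
Here each atom has its own independent *mask* $\zeta$, with density proportional to $e^{-n^4|\zeta|}$ on $[-\frac12,\frac12]$. By (3), there are at most $m$ atoms, and their total weight is less than $1$.

The $t$-th mixture consists of the atoms of levels $1,\dots,t$, with the remaining weight placed on $-\frac12\mathbf 1$. Draw the rows of $M\in\mathbb R^{m\times n}$ independently from this mixture, and set
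$$A=M+\tau\Xi,$$
where $\Xi$ is standard Gaussian. Let $\mathbb P_t$ be the resulting law. The hard distribution is $\mathbb P_{k+1}$, with $A$ replaced by $0$ if an entry leaves $[-1,1]$.

**Required properties.** Fix a deterministic dynamic. By Gram–Schmidt, with a fixed rule in degenerate cases, choose orthonormal $q_1,\dots,q_k$ such that $U_t=\mathrm{span}(q_1,\dots,q_t)$ contains $y_t$. The subspace $U_t$ is determined by the first $t-1$ rounds.

We say that level $t$ *covers* level $t+1$ on a subspace $U$ if there are indices $\sigma(b)\le B_t$, for $b\le B_{t+1}$, such that
$$\|\Pi_U(a_{t+1,b}-a_{t,\sigma(b)})\|\le n^{-3}\ \text{ for all }b,\qquad\sum_b\frac{\sigma(b)}b\le\Gamma.\tag{4}$$
Let $\mathcal C_t$ be the event that this holds on $U_t$. For a given $c\in[n^{-2/3},1/6]$, let $\mathcal M$ be the event that $\langle a_{t,b},y^*\rangle\le-3c$ for all $t\le k$ and all $b$.

**Lemma 1.**

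*(i) Let $t\le k$, and let $\mathcal E\subseteq\mathcal C_t$ be determined by the base points and the first $t$ rounds. Then $\mathbb P_{t+1}(\mathcal E)\ge(1-1/n)\mathbb P_t(\mathcal E)-m^{-2}$.*

*(ii) Under the hard distribution, the run is $(k,c)$-slow with probability at least $(1-1/n)\mathbb P_k(\mathcal C_k\cap\mathcal M)-2m^{-2}$.*

We prove this after two auxiliary lemmas.

### 4.1 Cancelling moments

Let $\mathcal F_U$ be the space of polynomials on $\mathbb R^n$ of degree at most $D$ that are affine on every translate of $U^\perp$.

**Lemma 2.** *Let $\dim U\le k$ and $t\le k$. Suppose that $a,a'\in\mathcal Q$, $\|\Pi_U(a'-a)\|\le n^{-3}$, and $\|u'\|_1\le\rho_{t+1}$. There are coefficients with $\sum_u|\lambda_u|\le4n^3$ such that*
$$f(a'+u')=\sum_{u\in\mathcal N_t}\lambda_uf(a+u)\qquad\text{for all }f\in\mathcal F_U.$$

*Proof.* Let $f\in\mathcal F_U$, and let $F$ be the maximum of $|f|$ on the unit $\ell_1$-ball. We first show that $F\le2\max_{\mathcal N}|f|$.

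Since $|f|$ is convex on each slice of the ball by a translate of $U^\perp$, the maximum is attained at a vertex $u^*$ of such a slice. This vertex has at most $k+1$ nonzero entries. Otherwise, some nonzero vector with support inside that of $u^*$ is orthogonal to $U$ and to $\mathrm{sign}(u^*)$, and $u^*$ can move along it in both directions within the slice.

Put $\theta=1/(4D^2)$ and round $(1-\theta)u^*$ toward zero to the grid. This gives $u=(1-\theta)u^*+\theta v\in\mathcal N$ with $\|v\|_1\le1$. By Markov's polynomial inequality, a polynomial of degree at most $D$ bounded by $F$ on $[0,1]$ has derivative at most $2D^2F$ in absolute value there. On the segment from $u^*$ to $v$, this yields $|f(u)|\ge F/2$.

Now write $a'+u'=a+u_0+e$, where $u_0=u'+\Pi_U(a'-a)$ and $e=\Pi_{U^\perp}(a'-a)$. Then $\|u_0\|_1\le\rho_t-\frac1{2n^2}$ and $\|e\|_1\le n$. The function $s\mapsto f(a+u_0+se)$ is affine. For $|s|\le\frac1{2n^3}$, the first part, after translation and scaling, bounds its absolute value by $2\max_{u\in\mathcal N_t}|f(a+u)|$. Taking $s=1$ gives
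$$|f(a'+u')|\le4n^3\max_{u\in\mathcal N_t}|f(a+u)|.$$
The Hahn–Banach theorem provides the coefficients. ∎

### 4.2 Comparing likelihoods

Choose orthonormal $p_1,\dots,p_k$ from the strategies $x_s$ as the $q_s$ were chosen from the $y_s$. The history is a function of the answers $Aq_1,A^\top p_1,Aq_2,\dots$.

Given $M$ and the earlier answers, the block of $\Xi$ orthogonal to all earlier queries on both sides is still standard Gaussian. This follows by induction from rotation invariance (see Wu and Fang, 2026, Lemma 5.1). Thus the component of $Aq_s$ in $\mathrm{span}(p_1,\dots,p_{s-1})$ is already known, and its orthogonal component has fresh noise. The same holds for $A^\top p_s$ and $U_s$. Therefore the first $t$ rounds can be generated, by a map that does not depend on $M$, from the *transcript*
$$z_s=Mq_s+\tau\xi_s,\qquad o_s=M^\top p_s+\tau\xi_s'\qquad(s\le t),$$
where all $\xi_s,\xi'_s$ are independent standard Gaussian vectors.

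Collect the vectors $z_s,o_s,q_s,p_s$ as the columns of $Z,O,Q,P$, and write $\omega=(Z,O)$. Let $\Omega$ be the set of transcripts whose entries are bounded in absolute value by $n$ in $Z$ and by $m$ in $O$. Its complement has probability at most $m^{-3}$. For a finitely supported distribution $\nu$ on $[-1,1]^n$, let $K_\nu(\omega)$ be the density of the transcript when the rows of $M$ are drawn from $\nu$.

**Lemma 3.** *There are functions $r_\nu\ge0$ with $\int_\Omega r_\nu\le m^{-3}$ and the following property. If $\omega\in\Omega$, $\nu'\ge(1-n^{-50})\nu$, and $\int f\,d\nu'=\int f\,d\nu$ for all $f\in\mathcal F_{U_t(\omega)}$, then*
$$K_{\nu'}(\omega)\ge(1-n^{-5})K_\nu(\omega)-r_\nu(\omega).$$

*Proof.* Let $\phi_i(a)$ be the density of $N(Q^\top a,\tau^2I)$ at row $i$ of $Z$. Put $L_i=\int\phi_i\,d\nu$ and $\pi_i=\phi_i\nu/L_i$. Then
$$K_\nu(\omega)=(2\pi\tau^2)^{-nt/2}\Big(\prod_iL_i\Big)J,\qquad J=\mathbb E\exp\Big(-\frac{\|O-Y\|_F^2}{2\tau^2}\Big),$$
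where $Y=M^\top P$ and the rows of $M$ are now independent with laws $\pi_i$. Primes denote the same objects for $\nu'$.

Define $r_\nu$ by the same formula with $J$ replaced by $e^{-n^6/3}$. For fixed $O$, the product $\prod_iL_i$ integrates to $1$ over $Z$: condition on $M$ and integrate $z_t,\dots,z_1$ in turn. Hence
$$\int_\Omega r_\nu\le(2m/\tau)^{nt}e^{-n^6/3}\le m^{-3}.$$

We first compare $L_i$ and $\pi_i$ with their primed versions. On $[-1,1]^n$, the exponent of $\phi_i$ lies in $[-2n^{21},0]$. Its Taylor expansion with $40n^{21}$ terms gives a polynomial $\tilde\phi_i$ in $Q^\top a$ with $|\phi_i-\tilde\phi_i|\le m^{-2}\phi_i$. Both $\tilde\phi_i$ and $a(j)\tilde\phi_i$ belong to $\mathcal F_{U_t}$. So, for $f=1$ and for $f(a)=a(j)$,
$$\Big|\int f\phi_i\,d(\nu'-\nu)\Big|\le m^{-2}(L_i+L_i').$$
It follows that $|L'_i/L_i-1|\le3m^{-2}$, that the means of $\pi_i$ and $\pi_i'$ differ by at most $6m^{-2}$ in each coordinate, and that $\pi_i'\ge(1-\lambda)\pi_i$ with $\lambda=2n^{-50}$.

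We next compare $J$ and $J'$. Obtain $M'$ from $M$ by resampling each row independently, with probability $\lambda$, from $(\pi_i'-(1-\lambda)\pi_i)/\lambda$. The rows of $M'$ have laws $\pi'_i$, and
$$\mathbb E[Y'-Y\mid M]=\lambda(\mathbb EY-Y)+(\mathbb EY'-\mathbb EY).$$
The columns of $P$ are unit vectors. Hence the entries of the last term are at most $6m^{-3/2}\le\lambda$ in absolute value, and each entry of $Y'-Y$ has conditional variance at most $4\lambda$.

Consider the event that $\|O-Y\|_F\le1$ and all entries of $Y-\mathbb EY$ lie in $[-n^3,n^3]$. By Hoeffding's inequality, its complement contributes at most
$$2n^2e^{-n^6/2}+e^{-1/(2\tau^2)}\le e^{-n^6/3}$$
to $J$. On the event, $\mathbb E[\|Y'-Y\|_F^2\mid M]\le10n^{-48}$, and therefore
$$\mathbb E\Big[\frac{\|O-Y'\|_F^2-\|O-Y\|_F^2}{2\tau^2}\Bigm|M\Big]\le4n^{-6}.$$
Jensen's inequality gives $J'\ge e^{-4n^{-6}}(J-e^{-n^6/3})$. Together with $\prod_iL_i'\ge(1-3/m)\prod_iL_i$, this proves the lemma. ∎

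### 4.3 Proof of Lemma 1

(i) Fix the base points and all masks except the vector $\zeta$ of masks of level $t$. Let $\chi$ be the density of $\zeta$, and let $\nu(\zeta)$ and $\nu^+(\zeta)$ be the $t$-th and $(t+1)$-th mixtures. Fix $\omega\in\mathcal E\cap\Omega$.

Apply Lemma 2 to each atom $a_{t+1,b}+u'$, with $a=a_{t,\sigma(b)}$, and sum over these atoms with their weights. We obtain a vector $h$, not depending on $\zeta$, such that adding $h$ to $\zeta$ cancels the contribution of level $t+1$ to the integral of every $f\in\mathcal F_{U_t}$. By (4),
$$\|h\|_1\le\sum_b\frac{3\mu^{t+1}}{2b}\cdot4n^3\cdot\frac{\sigma(b)|\mathcal N|}{\mu^t}\le6n^3|\mathcal N|\Gamma\mu\le\frac{n^{-50}}2.$$

Suppose that $\|\zeta\|_\infty\le1/4$. Since $1\in\mathcal F_{U_t}$, the mixtures $\nu(\zeta)$ and $\nu^+(\zeta+h)$ put the same weight on $-\frac12\mathbf 1$. They therefore satisfy the hypotheses of Lemma 3. Moreover, $\chi(\zeta+h)\ge e^{-n^{-46}}\chi(\zeta)$. Translating the variable of integration gives
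$$\int K_{\nu^+(\zeta)}(\omega)\chi(\zeta)\,d\zeta\ge\int_{\|\zeta\|_\infty\le1/4}\Big[\Big(1-\frac1n\Big)K_{\nu(\zeta)}(\omega)-r_{\nu(\zeta)}(\omega)\Big]\chi(\zeta)\,d\zeta.$$
Integrate over $\omega\in\mathcal E\cap\Omega$ and average over the fixed variables. The term $r_\nu$, the complement of $\Omega$, and the event $\|\zeta\|_\infty>1/4$ each cost at most $m^{-3}$.

(ii) Except with probability $m^{-3}$, all entries of $\tau\Xi$ lie in $[-n^{-7},n^{-7}]$, and then $A\in[-1,1]^{m\times n}$. Let $\mathcal L$ be the event that $\langle A^\top x_t,y^*\rangle\le-2c$ for all $t\le k$. It is determined by the base points and the history.

Under $\mathbb P_k$, the event $\mathcal M$ and the noise bound make every entry of $Ay^*$ at most $-3c+\rho_1+n^{-7}\le-2c$. Thus $\mathbb P_k(\mathcal M\setminus\mathcal L)\le m^{-3}$. Part (i), applied to $\mathcal C_k\cap\mathcal M\cap\mathcal L$, gives
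$$\mathbb P_{k+1}(\mathcal M\cap\mathcal L)\ge(1-1/n)\mathbb P_k(\mathcal C_k\cap\mathcal M)-m^{-3}-m^{-2}.$$

Under $\mathbb P_{k+1}$, all $n$ atoms of the last level occur in $M$, except with probability $n\exp(-m\mu^{k+1}/(2n))\le m^{-3}$. Suppose that they occur, that the noise bound holds, and that $\mathcal M\cap\mathcal L$ holds. The strategy $y^*$ shows that the value $v$ of the game is at most $n^{-7}$. For any equilibrium $(x^\dagger,y^\dagger)$, the rows of the last level give
$$v\ge n^{-4}\max_j\big(y^\dagger(j)-y^*(j)\big)-n^{-7}\ge\frac{\|y^\dagger-y^*\|_1}{2n^5}-n^{-7}.$$
Hence $v\ge-n^{-7}$ and $\|y^\dagger-y^*\|_1\le4n^{-2}$. For $t\le k$ we conclude that
$$\langle x^\dagger-x_t,Ay^\dagger\rangle\ge2c-n^{-7}-4n^{-2}\ge c.\qquad∎$$

## 5 Proof of Theorem 1

We use one base point per level. With probability $e^{-O(k^2\log k)}$, these points happen to lie near vectors that an adaptive adversary could have chosen.

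Take $n=8k$, $m=\lceil k^{Ck^2}\rceil$, $c=1/(20\sqrt k)$, and $B_t=\Gamma=1$. Then (3) holds. Let the points $a_t=a_{t,1}$, $t\le k$, be independent and uniform on $\mathcal Q$.

Let $V_t$ be the space of vectors $v$ that satisfy $v(j+n/2)=-v(j)$ for $j\le n/2$ and are orthogonal to $U_t$ and to $a_1,\dots,a_{t-1}$. Its dimension is at least $n/2-2k=n/4$. A vertex of $V_t\cap\mathcal Q$ therefore has at least $n/4$ coordinates equal to $\pm\frac12$. Let $\mathcal Z_t$ be the event that, for every $s\le t$, there is $v_s\in V_s\cap\mathcal Q$ with
$$\|v_s\|^2\ge n/16,\qquad\|a_s-v_s\|_\infty\le n^{-4}.$$

We have $\mathbb P_1(\mathcal Z_1)\ge n^{-4n}$. For $t<k$, the point $a_{t+1}$ is independent of the history and the earlier points under $\mathbb P_t$. Thus $\mathbb P_t(\mathcal Z_{t+1})\ge n^{-4n}\mathbb P_t(\mathcal Z_t)$. Because $U_t\subseteq U_{t+1}$, we have $\mathcal Z_{t+1}\subseteq\mathcal C_t$. Lemma 1(i) now gives
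$$\mathbb P_{t+1}(\mathcal Z_{t+1})\ge\tfrac12n^{-4n}\,\mathbb P_t(\mathcal Z_t)-m^{-2}.$$
Consequently $\mathbb P_k(\mathcal Z_k)\ge(n^{-4n}/2)^k-2m^{-2}\ge4/m$.

Since $a_{k+1,1}=0$, we also have $\mathcal Z_k\subseteq\mathcal C_k$. It remains to show that $\mathcal Z_k\subseteq\mathcal M$. On $\mathcal Z_k$, we have $|\langle v_s,v_t\rangle|=|\langle v_s-a_s,v_t\rangle|\le n^{-3}$ for $s<t$. Every $\lambda\in\Delta_k$ therefore satisfies
$$\Big\|\sum_t\lambda_tv_t\Big\|^2\ge\frac n{16k}-n^{-3}\ge\frac14.$$
By antisymmetry, some coordinate of this sum is at most $-1/(2\sqrt n)$. The same coordinate of $\sum_t\lambda_ta_t$ is at most $-3c$. The minimax theorem gives $\mathcal M$, and Lemma 1(ii) and (2) complete the proof. ∎

## 6 Proof of Theorem 2

To make covering likely, we give each level many base points scattered around a random center. Earlier levels have more points, so they reach every region that later levels reach.

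### 6.1 Choice of the base points

Let all $v_t$ and $\xi_{t,b}$, for $t\le k$ and $b\ge1$, be independent standard Gaussian vectors. Define
$$a_{t,b}(j)=\Phi\Big(\frac{v_t(j)+\xi_{t,b}(j)}{\sqrt2}\Big)-\frac12.$$
Each such point is uniform on $\mathcal Q$. Set
$$K=n^{5k},\quad\theta=2\sqrt{\log(nK)},\quad R_t=3\theta(k+1-t),\quad B_t=\lceil e^{R_t^2/2}\rceil,\quad\Gamma=e^{6k\theta^2}.$$
Then $\log B_1=O(k^3\log n)$ and $\log\Gamma=O(k^2\log n)$, so $m=\lceil n^{Ck^3}\rceil$ satisfies (3).

**Lemma 4.** *Fix $t\le k$ and a subspace $U$ of dimension at most $k$. Level $t$ covers level $t+1$ on $U$ with probability at least $1-4/n$.*

*Proof.* For a Borel set $E\subseteq\mathcal Q$ of positive volume, put
$$p_E(v)=\Pr(a_{t,1}\in E\mid v_t=v),\qquad\psi_E(v)=\sqrt{2\log(1/p_E(v))}.$$
The function $\psi_E$ is $1$-Lipschitz. Indeed, $g=\nabla\log p_E(v)$ is the mean of $\xi_{t,1}$ given $v_t=v$ and $a_{t,1}\in E$. Jensen's inequality for $e^{\langle g,\xi_{t,1}\rangle}$ gives $e^{\|g\|^2}\le e^{\|g\|^2/2}/p_E(v)$. Thus $\|g\|\le\psi_E(v)$, and either $\psi_E\equiv0$ or $\|\nabla\psi_E\|=\|g\|/\psi_E\le1$.

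A grid in $U$ partitions $\mathcal Q$ into at most $K$ cells whose projections have diameter at most $n^{-3}$. We ignore cells of volume zero.

Suppose first that $t<k$. For a cell $E$, write $p,\psi$ for the values at $v_t$, and $p',\psi'$ for those at $v_{t+1}$. Let $\sigma_E$ be the first $b\ge1$ with $a_{t,b}\in E$. Let $H_E$ be the sum of $1/b$ over $b\le B_{t+1}$ with $a_{t+1,b}\in E$. Each statement below holds for all cells except with probability $1/n$:

1. $\psi\le\psi'+\theta$;
2. $\sigma_E\le nK/p$;
3. $H_E\le nKp'(1+\log B_{t+1})$;
4. $H_E=0$ if $p'<1/(nKB_{t+1})$.

The first follows from Gaussian concentration and $e^{\theta^2/4}=nK$. The others follow from Markov's inequality given $v_t,v_{t+1}$.

Consider a cell with $H_E>0$. Statement 4 gives $\psi'\le R_{t+1}+\theta$, so $\psi\le R_t-\theta$. Therefore
$$\sigma_E\le e^{\theta^2/4+(R_t-\theta)^2/2}\le B_t,\qquad\frac{p'}p=e^{(\psi^2-\psi'^2)/2}\le e^{\theta R_t}.$$
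Assign the index $\sigma_E$ to every base point of level $t+1$ in $E$. Then (4) holds, because
$$\sum_E\sigma_EH_E\le K(nK)^2(1+\log B_{t+1})e^{\theta R_t}\le e^{2\theta R_t}\le\Gamma.$$

For $t=k$, let $E=\{a\in\mathcal Q:\|\Pi_Ua\|\le n^{-3}\}$. Among the translates of a symmetric convex set, the centered one has the largest intersection volume with $\mathcal Q$ (Anderson, 1955). Some cell has volume at least $1/K$, so $\mathbb E\,p_E(v_k)\ge1/K$.

Hence $p_E(v_k)\ge1/(2K)$ with probability at least $1/(2K)$. Concentration forces $\mathbb E\psi_E\le2\sqrt{2\log(2K)}\le\sqrt2\,\theta$. Except with probability $2/n$, we thus have $\psi_E(v_k)\le5\theta/2$ and $\sigma_E\le n/p_E(v_k)\le\min\{B_k,\Gamma\}$. This is (4) for $a_{k+1,1}=0$. ∎

### 6.2 Completion of the proof

Lemma 4 gives $\mathbb P_1(\mathcal C_1)\ge1-4/n$. For $t<k$, the subspace $U_{t+1}$ is independent of the base points of levels $t+1$ and $t+2$ under $\mathbb P_t$. Lemma 4 and Lemma 1(i), applied to $\mathcal C_t\cap\mathcal C_{t+1}$, yield
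$$\mathbb P_{t+1}(\mathcal C_{t+1})\ge\mathbb P_t(\mathcal C_t)-6/n.$$
Thus $\mathbb P_k(\mathcal C_k)\ge1-6k/n$.

To bound the probability of $\mathcal M$, put $s=24c\sqrt k=\min\{\sqrt k,\sqrt{\gamma\log n}\}\ge1$ and
$$S=\Big\{j:\sum_{t\le k}v_t(j)\le-s\sqrt k\Big\}.$$
Each $j$ belongs to $S$ independently with probability $\Phi(-s)\ge2n^{-2\gamma/3}$. So $|S|\ge n^{1-2\gamma/3}$ except with probability $1/n$.

Given $\sum_tv_t(j)=-s'\sqrt k$ with $s'\ge s$, the variable $v_t(j)+\xi_{t,b}(j)$ has law $N(-s'/\sqrt k,\,2-1/k)$. The conditional mean of $a_{t,b}(j)$ is therefore
$$\Phi\Big(-\frac{s'}{\sqrt{4k-1}}\Big)-\frac12\le\Phi\Big(-\frac s{2\sqrt k}\Big)-\frac12\le-\frac s{6\sqrt k}=-4c.$$
Given $S$, the coordinates remain independent. By Hoeffding's inequality, the average of $a_{t,b}$ over $S$ exceeds $-3c$ with probability at most
$$e^{-2c^2|S|}\le\exp(-k^3n^{\gamma/3}/288)\le m^{-2}.$$
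A union bound over the base points gives $\Pr(\mathcal M)\ge1-2/n$. By Lemma 1(ii), the run is slow with probability $1-O(k/n)\ge1-n^{-1/2}$. ∎

## 7 Proof of Theorem 3

We first design a procedure that makes *queries* $(Ay,A^\top x)$, and then turn it into a dynamic. Products with arbitrary vectors cost at most two queries.

The $x$-player uses a regularizer containing a quadratic form in $A^\top x$, which makes the opponent's losses change slowly. This form is unknown, so we minimize it with the help of a Gaussian sketch with $r$ columns. Except with probability $e^{-\Omega(r^2)}$, the sketch needs only $O(r)$ repairs. Throughout Sections 7.2 and 7.3, $n$ is sufficiently large.

### 7.1 A Gaussian sketch has few bad directions

**Lemma 5.** *There is an absolute constant $\epsilon\in(0,1/160)$ with the following property. Let $r$ be a multiple of $16$, and let $\mathcal S\subset\mathbb R^n$ be symmetric, with $\sup_{\mathcal S}\|s\|\le4$ and $w(\mathcal S)\le\epsilon^2\sqrt r$. With probability at least $1-2e^{-r^2/2}$, a standard Gaussian $G\in\mathbb R^{n\times r}$ admits neither of the following:*

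*(i) $r/16$ orthonormal vectors $u_i$, each with $\sup_{s\in\mathcal S}\langle u_i,G^\top s\rangle>36\sqrt r$;*

*(ii) a subspace $W\subseteq\mathbb R^r$ of dimension at least $3r/4$ and unit vectors $s_1,\dots,s_{2r}\in\mathcal S$ with*
$$\|\Pi_WG^\top s_i\|\le\epsilon\sqrt r,\qquad\|\Pi_{\mathrm{span}(s_1,\dots,s_{i-1})}s_i\|\le\epsilon\qquad\text{for all }i.$$

*Proof.* By Chevet's and Markov's inequalities, a set of matrices $G_0$ of Gaussian measure at least $1/2$ satisfies
$$\|G_0^\top s\|\le20\sqrt r,\qquad\|G_0^\top(s-s')\|\le12\epsilon\sqrt r\qquad\text{for all }s,s'\in\mathcal S\text{ with }\|s-s'\|\le\epsilon.$$
Except with probability $e^{-r^2/2}$, we can write $G=G_0+E$ with such a $G_0$ and $\|E\|_F\le r$. In (i), every $u_i$ would satisfy $\|Eu_i\|>4\sqrt r$, contradicting $\|E\|_F\le r$.

Suppose that (ii) holds. At most $r/4$ singular values of $E$ exceed $2\sqrt r$. So $W$ has a subspace $W'$ of dimension $r/2$ on which $E$ has operator norm at most $2\sqrt r$.

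For small $\epsilon$, Sudakov's inequality gives a fixed $\epsilon$-net of $\mathcal S$ of size at most $e^r$. Let $S'$ have as columns net points $s_i'$ within $\epsilon$ of the $s_i$. Then $\|\Pi_{W'}G^\top s_i'\|\le15\epsilon\sqrt r$.

Each $s_i'$ is within $3\epsilon$ of the $i$-th orthonormal Gram–Schmidt vector of $s_1,\dots,s_{2r}$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so at most $72\epsilon^2r\le r$ singular values of $S'$ are below $1/2$. Let $Y$ consist of the top $r$ left singular vectors of $S'$. Then
$$\|\Pi_{W'}G^\top Y\|_F\le2\|\Pi_{W'}G^\top S'\|_F\le43\epsilon r.$$
Thus $G^\top Y$ is within $43\epsilon r$ of a matrix of rank at most $r/2$, and its $(r/4)$-th smallest singular value is at most $86\epsilon\sqrt r$.

For each fixed $S'$, the matrix $G^\top Y$ is standard Gaussian. Szarek's bound makes this probability at most $e^{-3r^2}$ when $\epsilon$ is small. A union bound over the at most $e^{2r^2}$ choices of $S'$ finishes the proof. ∎

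### 7.2 Solving many regularized problems with one sketch

**Lemma 6.** *Let $k\le n$ and $0<R\le k\log n$, and let $B\in\mathbb R^{m\times n}$ have rows of norm at most $1$. Fix $\vartheta_1,\dots,\vartheta_k\in[-n^3,n^3]^m$ and define, on $\Delta_m$,*
$$F_t(x)=\frac1R\sum_ix(i)\log x(i)+\frac12\|B^\top x\|^2-\langle\vartheta_t,x\rangle.$$
*There is a randomized solver that uses $O(k\log n)$ products with $B$ and $B^\top$ in total. It receives the $\vartheta_t$ one at a time, and each time it either returns an $n^{-20}$-minimizer of $F_t$ or gives up. It gives up with probability at most $e^{-k^2}/(4n)$.*

*Proof.* For one of these functions $F$, with minimizer $x^*$, write
$$g(x)=F(x)-F(x^*)=\frac1R\mathrm{KL}(x\,\|\,x^*)+\frac12\|B^\top(x-x^*)\|^2.\tag{5}$$
Let $F^x(x')=F(x')-\frac12\|B^\top(x'-x)\|^2$. This convex function is known after computing $B^\top x$ and $BB^\top x$. We have $F^{x^*}-2\|B^\top(x-x^*)\|\le F^x\le F$ and $\min F^{x^*}=F(x^*)$. Therefore
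$$g(x)\le F(x)-\min F^x\le g(x)+2\sqrt{2g(x)}.\tag{6}$$

*The solver.* Put $r=16\lceil Ck\log n\rceil$. Draw a standard Gaussian $G\in\mathbb R^{n\times r}$ and compute $BG$. Maintain subspaces $W\subseteq\mathbb R^r$ and $V\subseteq\mathbb R^n$ across all $k$ problems, starting from $W=\mathbb R^r$ and $V=\{0\}$. They define the seminorm
$$N(s)^2=\|\Pi_WG^\top s\|^2/r+\|\Pi_Vs\|^2.$$
For each problem, start from the uniform $x$ and repeat the following *pass* until $F(x)-\min F^x\le n^{-20}$.

1. Repeat 32 times: minimize $F^x(x')+N(B^\top(x'-x))^2$, call the minimizer $x_+$, compute $s=B^\top(x_+-x)$ and $Bs$, and add $s$ to $V$.
2. For the last $s$, choose a unit vector $u\in W$ of which $\Pi_WG^\top s$ is a multiple. Replace $W$ by $W\cap u^\perp$.
3. Move $x$ to a minimizer of $F$ on the union of the 32 segments $[x,x_+]$.

The solver gives up if it needs more than $r/4$ passes in total. Each pass uses $O(1)$ products. By (6), returned points have the required accuracy. Every pass starts with $g(x)\in[n^{-42},n^4]$.

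*The set $\mathcal S$.* Let $\mathcal S$ be the union, over the $k$ problems and over $h\in[n^{-42},n^4]$, of the symmetric convex sets
$$\{B^\top(x-x')/\sqrt h:\ g(x),g(x')\le2h\}.$$
It does not depend on $G$, and its radius is at most $4$ by (5). The variational formula for the KL divergence and Jensen's inequality give, for $\lambda>0$,
$$\lambda\,\mathbb E\sup_{g(x)\le2h}\langle\xi,B^\top(x-x^*)\rangle\le2Rh+\log\sum_ix^*(i)\,\mathbb Ee^{\lambda\langle\xi,B^\top(e_i-x^*)\rangle}\le2Rh+2\lambda^2.$$
So each set in the union has width at most $8\sqrt R$. Up to a factor $\sqrt2$, it suffices to take $h$ a power of two, which leaves $O(k\log n)$ sets. Concentration gives $w(\mathcal S)=O(\sqrt{k\log n})\le\epsilon^2\sqrt r$. Assume from now on that the conclusion of Lemma 5 holds. This fails with probability at most $e^{-k^2}/(4n)$.

*Counting passes.* Consider a pass and put $g=g(x)$. In each repetition, let $\Delta$ be $F(x)$ minus the minimum in step 1. Optimality gives $N(s)^2\le\Delta$. The value $\Delta$ does not increase during the pass, because $V$ grows. There are three cases.

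(a) The last $\Delta$ is at most $\epsilon^2g$. Put $s^*=B^\top(x^*-x)$. With $\langle\cdot,\cdot\rangle_N$ the bilinear form used in that repetition, optimality of $x_+$ gives
$$F(x^*)\ge F^x(x^*)\ge F(x)-\Delta-N(s)^2-2\langle s,s^*-s\rangle_N.$$
Consequently
$$\frac g4\le\langle s,s^*\rangle_N\le\epsilon\sqrt g\,\Big(\frac{|\langle u,G^\top s^*\rangle|}{\sqrt r}+\sqrt{2g}\Big).$$
So $|\langle u,G^\top s^*\rangle|/\sqrt g>36\sqrt r$, where $\pm s^*/\sqrt g\in\mathcal S$. The removed vectors $u$ are orthonormal. By Lemma 5(i), fewer than $r/16$ passes are of this kind.

In the remaining cases every $\Delta$ exceeds $\epsilon^2g$. Convexity of $F^x$ gives
$$F(x+\lambda(x_+-x))\le F(x)-\lambda\Delta+\lambda^2\|s\|^2/2\qquad(0\le\lambda\le1).\tag{7}$$

(b) All 32 repetitions have $\|s\|^2>\Delta/\epsilon^2$. Then $N(s)\le\epsilon\|s\|$ and $\|s\|^2>g$. Taking $\lambda=\sqrt g/\|s\|$ in (7) shows that $s/\|s\|\in\mathcal S$. The space $V$ contains all earlier vectors $s$. By Lemma 5(ii), applied with the final $W$, fewer than $r/16$ passes are of this kind.

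(c) Some repetition has $\|s\|^2\le\Delta/\epsilon^2$. Taking $\lambda=\epsilon^2$ in (7) shows that $g$ is multiplied by at most $1-\epsilon^4/2$. This happens $O(\log n)$ times per problem, hence at most $r/8$ times in total when $C$ is large.

The total is less than $r/4$, so the solver does not give up. ∎

### 7.3 Computing an approximate equilibrium

**Lemma 7.** *Let $\sqrt{\log m}\le k\le n$ be an integer. There is a randomized procedure that, with probability at least $1-e^{-k^2}$, achieves the following for every $t\le n$. After $O((t+k)\log n)$ queries, it outputs a pair with gap $O(\sqrt k\log n/t)$.*

*Proof.* Operations on vectors are coordinatewise. Put $\eta=1/(30\sqrt k)$, $w_0=\mathbf 1$, $\ell_0=0$, and $z_0=\mathbf 1/n$. Step $t$ is as follows.

1. Set $y_t\propto w_{t-1}e^{-\eta\ell_{t-1}}$ and $I_t=\{j:y_t(j)>z_{t-1}(j)\}$. Put $z_t=2y_t$ on $I_t$ and $z_t=z_{t-1}$ elsewhere.
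2. Put $q_t=z_{k\lfloor(t-1)/k\rfloor}$. Compute an approximation $\hat x_t$ to the minimizer $x_t^*$ of
$$\Psi_t(x)=\frac1{\eta k^2}\sum_ix(i)\log x(i)+\eta\langle q_t,(A^\top x)^2\rangle-\sum_{s\le t}\langle x,Ay_s\rangle.$$
3. Let $\ell_t$ be $A^\top\hat x_t$ plus independent Laplace noise of scale $n^{-5}$ in each coordinate. Set $w_t=w_{t-1}e^{-\eta\ell_t}$, and then halve its entries in $I_t$.

The output is the average of the pairs $(\hat x_s,y_s)$, $s\le t$.

The vector $q=q_t$ is constant during each period of $k$ steps. At the start of a period, the procedure aborts if $\|q\|_1>144\log n$. Otherwise $\Psi_t/(2\eta\|q\|_1)$ has the form of Lemma 6, with
$$B=A\,\mathrm{diag}(q/\|q\|_1)^{1/2},\qquad R=2\eta^2k^2\|q\|_1\le k\log n.$$
We use a fresh solver for each period, which gives the query bound. By (5) and Pinsker's inequality, its answers satisfy $\|\hat x_t-x_t^*\|_1\le n^{-9}$.

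*Failure probability.* Condition on the past at the start of a period. The solver's inputs depend on $G$ only through the vectors $\ell_s$. Consider the ideal process in which $\ell_s$ is centered at $A^\top x_s^*$. There the inputs are independent of $G$, so Lemma 6 applies.

Until the solver gives up, the real and ideal centers are within $n^{-8}$ in $\ell_1$-norm. Given $G$, the real density of the vectors $\ell_s$ observed so far is thus at most $e^{kn^{-3}}\le2$ times the ideal density. Hence the real solver gives up with probability at most $e^{-k^2}/(2n)$.

There are at most $n$ periods, and some noise coordinate exceeds $1/(2n)$ in absolute value with probability at most $n^2e^{-n^4/2}\le e^{-k^2}/2$. We may therefore assume that no solver gives up and that $\|\ell_s-A^\top x_s^*\|_\infty\le1/n$ for all $s$.

*The gap.* Let $\mathsf R^x,\mathsf R^y$ be the regrets of $(x_s^*,y_s)_{s\le t}$, and put
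$$\Sigma=\sum_{s=2}^t\big\langle q_{s-1},(A^\top(x_s^*-x_{s-1}^*))^2\big\rangle,\qquad Z=\|z_t\|_1\ge1.$$
Since $q_s\ge q_{s-1}$ and $x^*_{s-1}$ minimizes $\Psi_{s-1}$,
$$\Psi_s(x_s^*)\ge\Psi_{s-1}(x_{s-1}^*)+\eta\big\langle q_{s-1},(A^\top(x_s^*-x_{s-1}^*))^2\big\rangle-\langle x_s^*,Ay_s\rangle.$$
Summing and using $\log m\le k^2$ gives
$$\eta\mathsf R^x\le1+\eta^2Z-\eta^2\Sigma.\tag{8}$$

Put $d_s=\ell_s-\ell_{s-1}$. Jensen's inequality and $e^{-a}\le1-a+a^2$ for $|a|\le1$ give
$$\log\frac{\|w_s\|_1}{\|w_{s-1}\|_1}=\log\frac{\langle y_s,e^{-\eta d_s}2^{-\mathbf 1_{I_s}}\rangle}{\langle y_s,e^{\eta\ell_{s-1}}\rangle}\le-\eta\langle y_s,\ell_s\rangle+\eta^2\langle y_s,d_s^2\rangle-\frac{y_s(I_s)}6.$$
Each weight is halved at most $1+\log_2n$ times, and $Z\le1+2\sum_sy_s(I_s)$. Summing, and accounting for the noise, we obtain
$$\eta\mathsf R^y+\frac{Z-1}{12}\le2\log(2n)+2\eta+\eta^2\sum_s\langle y_s,d_s^2\rangle.\tag{9}$$

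The vectors $z_s$ increase, $y_s\le z_s$, and $q_{s-1}\ge z_{\max\{0,s-1-k\}}$. Hence $\sum_{s\ge2}\|z_s-q_{s-1}\|_1\le(k+1)Z$, and
$$\sum_s\langle y_s,d_s^2\rangle\le\Sigma+4(k+1)Z+11\le\Sigma+19kZ,$$
where the constant $11$ covers the first step and the noise. Adding (8) and (9) yields
$$\eta(\mathsf R^x+\mathsf R^y)+Z/24\le6\log n.$$
Since $\mathsf R^x+\mathsf R^y\ge0$, we have $Z\le144\log n$, so the procedure never aborts. The gap of its output is at most $180\sqrt k\log n/t+n^{-9}$. ∎

### 7.4 Proofs of Theorem 3 and Corollaries 1 and 2

*Proof of Theorem 3.* Put $k=\lceil\sqrt{\log(m/\delta)}\rceil$ and interleave three procedures:

* Hedge for the $y$-player against best responses, which has gap $O(\sqrt{\log n/N})$ after $N$ queries (Freund and Schapire, 1999);
* querying all $n$ columns and computing an exact equilibrium;
* the procedure of Lemma 7, if $n$ is sufficiently large and $k\le n$.

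One further query evaluates the gap of each output. Let $(x,y)$ be the best pair found in the first $N$ queries, initially an arbitrary pair, and let $\varepsilon_N$ be its gap.

To make the next query $(p,q)$, the dynamic plays $(x,y)$ and then $(1-1/T)(x,y)+(p,q)/T$. Linearity recovers the answer. Both rounds have gap at most $\varepsilon_N+2/T$, so
$$\mathrm{Reg}_H\le2+2\sum_{N=0}^H\varepsilon_N.$$

In every run, $\varepsilon_N=O(\sqrt{\log n/(N+1)})$, and $\varepsilon_N=0$ for $N\ge Cn$. This proves the first bound, which implies the second when the third procedure is omitted. Otherwise, with probability $1-\delta$, Lemma 7 gives $\varepsilon_N=O(\sqrt k\log^2n/N)$ for $N\ge Ck\log n$. The terms with smaller $N$ contribute $O(\sqrt k\log n)$, and the rest contribute $O(\sqrt k\log^3n)$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 3 with $\delta=1/m$. For the lower bound, apply Theorem 1 with $k=\lfloor\kappa/(C\sqrt{\log n})\rfloor$.

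If this $k$ is below the absolute threshold of that theorem, it suffices to show that $\mathcal R_{1/m}\ge1$. Take $A=(2e_i-\mathbf 1)\mathbf 1^\top$ with $i$ uniform. Then $\mathrm{Reg}^x_T\ge2(1-x_1(i))\ge1$ with probability at least $2/3$. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $\gamma=1-4\alpha/3$ and $k'=\min\{T,k\}$ in place of $k$. Since $\mathrm{Reg}_T\ge0$, inequality (2) gives expected regret $\Omega(\min\{k',\sqrt{k'\log n}\})$. As $k=\Omega(\log n)$, this proves both lower bounds.

The upper bounds follow from $\mathrm{Reg}_T\le2T$ and Theorem 3 with $\delta=1/m$. The failure event contributes only $O(\sqrt{n\log n}/m)$. ∎

## 8 Discussion

**Query complexity of approximate Nash equilibria.** Theorem 2 bounds the gap in each round, and hence also applies to algorithms that are judged only by their output.

**Corollary 3.** *Let $n$ be sufficiently large, $n^{-1/10}\le\varepsilon\le1/48$, and $\log m\ge C\varepsilon^{-6}\log^4n$. The randomized query complexity of finding a pair with gap at most $\varepsilon$, with probability at least $1/2$ for every $A$, is $\Theta(\varepsilon^{-2}\log n)$.*

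*Proof.* Hedge against best responses gives the upper bound. For the lower bound, use Theorem 2 with $\gamma=1/6$ and $T=k=\lfloor\gamma\log n/(48\varepsilon)^2\rfloor$, so that $c\ge2\varepsilon$. An algorithm with fewer than $k$ queries defines a dynamic that plays its queries and then its output. That output has gap at least $2\varepsilon$ with probability at least $1-n^{-1/2}$. ∎

In particular, the power of $\log m$ hidden in the $\widetilde O(\varepsilon^{-2/3})$ bound of Karmarkar et al. (2026) cannot be removed, even by randomization.

**Open problems.** The exponent of $\log m$ in the minimax expected regret remains undetermined between $1/6$ and $1/4$. Corollary 1 leaves a factor of $\log^{13/4}n$, so it is informative only when $\kappa$ exceeds a power of $\log n$. Finally, the dynamic of Theorem 3 uses exact feedback from both players, as do the dynamics that attain (1). We have not shown that an uncoupled dynamic achieves the same guarantee.
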